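\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[scale=0.72,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bG}{\mathbf G}
\newcommand{\ba}{\mathbf a}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title[Thresholds for variance comparison]{Thresholds for comparing variances of Gaussian maxima and free energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when raising the correlations of $N$ standard Gaussians raises the variance of their maximum. Huang proved that it does when one correlation is raised in an independent sample. For nonnegative correlations, we prove that the variance is strictly increasing in $\sigma_{i,j}$ as long as $\sigma_{i,k}+\sigma_{j,k}\le(1-\sigma_{i,j})/(2\log N+10)$ for all $k\ne i,j$. Hence a Slepian inequality for variances holds when all correlations lie in $[0,1/(4\log N+21)]$. We show that the factor $4$ is optimal, which disproves a conjecture of Huang. We also treat the free energy $\beta^{-1}\log\sum_i e^{\beta x_i}$. Its variance is monotone in the correlations, for every $N$ and whatever their signs, if and only if $\beta\le\sqrt2$. For every finite $\beta>0$, independence is the unique minimizer of this variance among nonnegative correlations.
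\end{abstract}

\maketitle

\section{Introduction}

Consider two Gaussian vectors $X\sim Normal(0_N,\Sigma^X)$ and $Y\sim Normal(0_N,\Sigma^Y)$, whose covariance matrices may be singular. We reserve $\bG$ for a vector with law $Normal(0_N,id_N)$.

\begin{assump}\label{assump}
$N\ge3$, and all diagonal entries of $\Sigma^X$ and $\Sigma^Y$ equal $1$.
\end{assump}

\begin{condition}\label{cond}
$\Delta_{i,j}:=\sigma^Y_{i,j}-\sigma^X_{i,j}\ge0$ for all $i\ne j$.
\end{condition}

Write $M_N(x)=\max_i x_i$. Under Assumption \ref{assump} and Condition \ref{cond}, Slepian's inequality \cite{Slepian} gives $EM_N(Y)\le EM_N(X)$. Huang \cite{Huang} asked about the variances.

\begin{problem}\label{problem}
For which pairs $X,Y$ is $\Var(M_N(Y))\ge\Var(M_N(X))$?
\end{problem}

\begin{theorem}[{\cite[Theorem 1.4]{Huang}}]\label{thm:huang}
Under Assumption \ref{assump}, suppose that $\sigma^Y_{1,2}\in(0,1)$ is the only nonzero correlation of $Y$. Then $\Var(M_N(Y))\ge\Var(M_N(\bG))$.
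\end{theorem}

The proof in \cite{Huang} passes through the free energy $Q_\beta$. For $0<\beta<\infty$, put
\[
S_N(x)=\sum_{i=1}^Ne^{\beta x_i},\qquad Q_\beta(x)=\frac1\beta\log S_N(x),\qquad p_i(x)=\frac{e^{\beta x_i}}{S_N(x)},
\]
so that $0\le Q_\beta-M_N\le\beta^{-1}\log N$. Let $Z(\theta)$ be a centered Gaussian vector with covariance $\Sigma(\theta)=(1-\theta)\Sigma^X+\theta\Sigma^Y$, and let $m\in\bbR^N$. Gaussian integration by parts, as in \cite[Section 1]{Huang}, gives
\begin{align}
&\Var(Q_\beta(Y+m))-\Var(Q_\beta(X+m))\notag\\
&\hspace{3cm}=\sum_{i\ne j}\Delta_{i,j}\int_0^1\big\{E[p_ip_j]-\Cov(\log S_N,p_ip_j)\big\}\,d\theta,\label{eq:var}\\
&EQ_\beta(X+m)-EQ_\beta(Y+m)=\frac\beta2\sum_{i\ne j}\Delta_{i,j}\int_0^1E[p_ip_j]\,d\theta,\label{eq:mean}
\end{align}
where the integrands are evaluated at $Z(\theta)+m$. Huang showed that $\Cov(\log S_N,p_ip_j)\le0$ at $\bG$. Conjecture 1 of \cite{Huang} predicts the same sign for all nonnegative correlations, and would give the inequality of Problem \ref{problem} whenever $\sigma^Y_{i,j}\ge\sigma^X_{i,j}\ge0$.

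Several other works are related to Problem \ref{problem}. Ding, Eldan and Zhai \cite{DEZ} proved $\Var(M_N(Y))\ge c/\log N$ for arbitrary correlations, with a universal constant $c>0$, and Vijaykumar \cite{Vij} gave a lower bound that allows unequal variances. For equal positive correlations, the maximum is less dispersed than one standard Gaussian. This is due to Turner and Whitehead, see \cite{LZH}. Mulgund \cite{Mulgund} showed that the regular simplex gives the stochastically largest maximum. None of these results gives the sign of the change in the variance when a single correlation of a dependent vector is raised.

We have two results for the free energy and one for the maximum. The first allows correlations of either sign.

\begin{theorem}\label{thm:pairs}
Under Assumption \ref{assump} and Condition \ref{cond}, for all $0<\beta<\infty$ and $m\in\bbR^N$,
\begin{equation}\label{eq:pairs}
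\Var(Q_\beta(Y+m))-\Var(Q_\beta(X+m))\ge\Big(\frac2\beta-\beta\Big)\big(EQ_\beta(X+m)-EQ_\beta(Y+m)\big),
\end{equation}
and the last factor is nonnegative. No constant larger than $2/\beta-\beta$ works for all $N$, even if $m=0$ and all correlations are nonnegative. In particular, Condition \ref{cond} implies $\Var(Q_\beta(Y))\ge\Var(Q_\beta(X))$ in every dimension if and only if $\beta\le\sqrt2$.
\end{theorem}

When the less correlated vector is $\bG$, there is no restriction on $\beta$.

\begin{theorem}\label{thm:rem}
Under Assumption \ref{assump}, suppose that $\sigma^Y_{i,j}\ge0$ for all $i,j$. Then for all $0<\beta<\infty$ and $m\in\bbR^N$,
\[
\Var(Q_\beta(Y+m))\ge\Var(Q_\beta(\bG)).
\]
Equality holds if and only if $\Sigma^Y=id_N$ and $m_1=\dots=m_N$.
\end{theorem}

\begin{remark}
The inequality passes to the limit $\beta\to\infty$. Theorem \ref{thm:huang} is the case of this limit with $m=0$ and one nonzero correlation.
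\end{remark}

Our main result on Problem \ref{problem} allows both $X$ and $Y$ to be dependent.

\begin{theorem}\label{thm:max}
Under Assumption \ref{assump}, let $\sigma^Y_{i,j}\ge\sigma^X_{i,j}\ge0$ for all $i,j$, and $\Sigma^Y\ne\Sigma^X$. Suppose that every pair $i,j$ with $\Delta_{i,j}>0$ satisfies
\begin{equation}\label{eq:row}
\sigma^Y_{i,k}+\sigma^Y_{j,k}\le\frac{1-\sigma^Y_{i,j}}{(EM_N(X))^2+10}\qquad\text{for all }k\ne i,j.
\end{equation}
Then $\Var(M_N(Y))>\Var(M_N(X))$.
\end{theorem}

Since $0\le EM_N(X)\le\sqrt{2\log N}$, it is enough to check \eqref{eq:row} with the denominator $2\log N+10$. In Theorem \ref{thm:huang} the left side of \eqref{eq:row} is zero. So that theorem becomes a strict monotonicity in $\sigma_{1,2}\in[0,1]$, and the monotonicity persists when the other $N-2$ coordinates have arbitrary nonnegative correlations among themselves. One may also raise all correlations at once.

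\begin{corollary}\label{cor:box}
Under Assumption \ref{assump}, $\Var(M_N(Y))\ge\Var(M_N(X))$ whenever
\[
0\le\sigma^X_{i,j}\le\sigma^Y_{i,j}\le\frac1{4\log N+21}\qquad\text{for all }i\ne j.
\]
For each $c>1/4$ and all sufficiently large $N$, this statement is false with the upper bound $c/\log N$.
\end{corollary}

\begin{remark}\label{rmk:three}
Corollary \ref{cor:box} disproves Conjecture 1 of \cite{Huang}. Without a smallness assumption, monotonicity in nonnegative correlations fails already for $N=3$. An example is given at the end of Section 4.
\end{remark}

Section 2 contains the two correlation inequalities on which the paper rests. Theorems \ref{thm:pairs} and \ref{thm:rem} are proved in Section 3, and Theorem \ref{thm:max} and Corollary \ref{cor:box} in Section 4. Section 5 gives two applications and the questions that remain.

\section{Correlation inequalities for the dependent case}

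Our first inequality replaces the conjectured sign in \eqref{eq:var} by an upper bound. It concerns a convex and a log-concave function, like Harg\'e's inequality \cite{Harge}. We use the following case of the Brascamp--Lieb inequality \cite{BL}: if a probability measure has a log-concave density with respect to the standard Gaussian measure, then under it every affine function has variance at most its Gaussian variance.

\begin{lemma}\label{lem:cov}
For every Gaussian vector $Z$ in $\bbR^N$ and $i\ne j$,
\[
\Cov\big(\log S_N(Z),p_i(Z)p_j(Z)\big)\le\frac{\beta^2}8\Var(Z_i+Z_j)\,E[p_i(Z)p_j(Z)].
\]
\end{lemma}

\begin{proof}
Write $Z$ as an affine function of $\bG$. Then $\ell=\beta(Z_i+Z_j)$ is affine, $\phi=\log S_N(Z)$ is convex, and $p_ip_j=e^{\ell-2\phi}$ is log-concave. For $s\in[0,1]$, let the subscript $s$ refer to the law of $\bG$ reweighted by $(p_ip_j)^s$. By the Cauchy--Schwarz and Brascamp--Lieb inequalities,
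\[
\frac d{ds}E_s\phi=\Cov_s(\phi,\ell)-2\Var_s(\phi)\le\frac18\Var_s(\ell)\le\frac18\Var(\ell).
\]
Integrate over $s$ and note that $E_1\phi-E_0\phi=\Cov(\phi,p_ip_j)/E[p_ip_j]$.
\end{proof}

The second inequality needs two one-dimensional lemmas. Below, Chebyshev's inequality means that two nondecreasing functions of one random variable have nonnegative covariance. The next lemma uses the Stein kernel \cite{Stein}. For $y(t)=t$, its second inequality is a third-moment bound of the GHS type, compare \cite{EMN}.

\begin{lemma}\label{lem:stein}
Let $T$ have a smooth positive density $p$ with $p(t)\le Ce^{-ct^2}$ for some $C,c>0$, and suppose that $(\log p)'$ is convex. Let $y$ be smooth, nondecreasing and convex, with $y'$ of polynomial growth. Then
\[
\Cov(T,y(T))\ge\Var(T)\,Ey'(T),\qquad \Cov\big(T,(y(T)-Ey(T))^2\big)\ge0.
\]
\end{lemma}

\begin{proof}
Let $K(t)=p(t)^{-1}\int_t^\infty(s-ET)p(s)\,ds>0$. Integration by parts gives $\Cov(T,\phi(T))=E[K(T)\phi'(T)]$ when $\phi'$ has polynomial growth. In particular $EK(T)=\Var(T)$.

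We claim that $K$ is nondecreasing. Otherwise $K(t_1)>k>K(t_2)$ for some $t_1<t_2$ and $k>0$. The function $(K-k)p$ vanishes at $\pm\infty$, is positive at $t_1$ and is negative at $t_2$. Its derivative therefore takes the signs $+,-,+$ in this order. But the derivative is $p$ times the concave function $ET-t-k(\log p)'(t)$, a contradiction.

The first assertion is now Chebyshev's inequality for $K$ and $y'$. The second covariance equals $2\Cov(K(T)y'(T),y(T))$, which is nonnegative for the same reason.
\end{proof}

Fix $0<\beta<\infty$ and let $g$ be a standard Gaussian. For $0<s\le1$ define
\[
f(x)=\exp(-e^{-\beta x}),\qquad u_s(x)=Ef(x+\sqrt s\,g),\qquad h_s=u_s'/u_s,
\]
and set
\[
u=u_1,\qquad h=h_1,\qquad\Lambda=-\log u,\qquad w=\Lambda/h.
\]

\begin{lemma}\label{lem:one}
The function $h_s$ is positive and nonincreasing, and $e^{\beta x}h_s(x)$ is nondecreasing. Moreover, $h$ is convex and log-concave, and $w$ is nonincreasing.
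\end{lemma}

\begin{proof}
Since $f'>0$ and $f$ is log-concave, the same holds for $u_s$ by Pr\'ekopa's theorem \cite{Prekopa}. This gives the first assertion. From $f'(x)=\beta e^{-\beta x}f(x)$ and a shift of $g$, we get $u_s'(x)=\beta e^{-\beta x+\beta^2s/2}u_s(x-\beta s)$. Hence
\begin{equation}\label{eq:logh}
(\log h_s)'(x)=-\beta+h_s(x-\beta s)-h_s(x)\ge-\beta,
\end{equation}
which is the second assertion.

Next, $h''(x)=(\log u)'''(x)$ is the third central moment of the density proportional to $f(z)e^{xz-z^2/2}$. The logarithmic derivative of this density is $\beta e^{-\beta z}+x-z$, which is convex in $z$. So $h''\ge0$ by Lemma \ref{lem:stein}. Then \eqref{eq:logh} gives $(\log h)''(x)=h'(x-\beta)-h'(x)\le0$. Finally, $w(x)=\int_0^\infty h(x+z)/h(x)\,dz$ is nonincreasing because $h$ is log-concave.
\end{proof}

The proof of the second inequality combines two known tools: the entropy identity for the heat semigroup \cite{BGL}, and positive stable mixtures of Gumbel laws, which are standard in extreme value theory \cite{Tawn}.

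\begin{proposition}\label{prop:key}
Let $Y\sim Normal(0_N,\Sigma)$, $N\ge1$, have unit variances and nonnegative correlations. Put $F(x)=E\prod_if(x_i+Y_i)$. Then for all $x\in\bbR^N$,
\begin{equation}\label{eq:key}
0<\frac{\partial_iF(x)}{F(x)}\le h(x_i)\quad(1\le i\le N),\qquad\sum_{i=1}^Nw(x_i)\frac{\partial_iF(x)}{F(x)}\le-\log F(x).
\end{equation}
\end{proposition}

\begin{proof}
Let $\Pi(x)=\prod_if(x_i)$, $P_s\phi(x)=E\phi(x+\sqrt s\,Y)$, $F_s=P_s\Pi$ and $D_i=\sum_j\sigma_{i,j}\partial_j$. Differentiate $P_{1-s}[F_s\log F_s]$ in $s$, and use $-\Pi\log\Pi=\beta^{-1}\sum_i\partial_i\Pi$. We obtain
\begin{equation}\label{eq:entropy}
-F\log F=\sum_{i=1}^NI_i,\qquad I_i:=\frac{\partial_iF}\beta+\frac12\int_0^1P_{1-s}\Big[\frac{\partial_iF_s\,D_iF_s}{F_s}\Big]ds.
\end{equation}
To justify this, apply the computation to $\Pi+\eta$, which is bounded below by $\eta>0$ and has bounded derivatives, and let $\eta\downarrow0$ by monotone convergence. For $N=1$ the identity reads
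\begin{equation}\label{eq:entropy1}
(wu')(y)=-u(y)\log u(y)=\frac{u'(y)}\beta+\frac12\int_0^1E\big[(h_s^2u_s)(y+\sqrt{1-s}\,g)\big]ds.
\end{equation}

Fix $i$ and let $\ba$ be the $i$th column of $\Sigma$, so that $a_i=1$ and $0\le a_j\le1$. Write $x=y\ba+z$ with $y=x_i$ and $z_i=0$. For $j\ne i$ with $a_j>0$, take independent positive stable variables $\zeta_j$ with $Ee^{-\lambda\zeta_j}=\exp(-\lambda^{a_j})$; here $\zeta_j=1$ if $a_j=1$. Let $\pi_z$ be the law of
\[
\frac1\beta\log\Big(1+\sum_{j\ne i,\ a_j>0}e^{-\beta z_j/a_j}\zeta_j\Big),
\]
multiplied by $\prod_{j:a_j=0}f(z_j)$. This is a finite measure on $[0,\infty)$ that does not depend on $y$, and
\[
\Pi(x)=\int f(y-r)\,\pi_z(dr),\qquad\partial_i\Pi(x)=\beta e^{-\beta y}\Pi(x)=\int e^{-\beta r}f'(y-r)\,\pi_z(dr).
\]
We have $Y=Y_i\ba+U$, where $U_i=0$ and $U$ is independent of $Y_i$. Put $\pi_{s,z}=E\pi_{z+\sqrt sU}$. Since $D_i$ is differentiation in $y$ at fixed $z$,
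\begin{equation}\label{eq:mix}
\begin{gathered}
F_s(x)=\int u_s(y-r)\,\pi_{s,z}(dr),\qquad D_iF_s(x)=\int(h_su_s)(y-r)\,\pi_{s,z}(dr),\\
\partial_iF_s(x)=\int e^{-\beta r}(h_su_s)(y-r)\,\pi_{s,z}(dr).
\end{gathered}
\end{equation}

By Lemma \ref{lem:one}, $e^{-\beta r}h_s(y-r)$ is nonincreasing in $r$, while $h_s(y-r)$ is nondecreasing in $r$. The first fact, with $s=1$, gives the first part of \eqref{eq:key}. Chebyshev's inequality for the probability measure $u_s(y-r)\pi_{s,z}(dr)/F_s(x)$ gives
\[
\frac{\partial_iF_s\,D_iF_s}{F_s}(x)\ge\int e^{-\beta r}(h_s^2u_s)(y-r)\,\pi_{s,z}(dr).
\]
Apply $P_{1-s}$ to both sides. It averages over $y$ and $z$ independently, and $E\pi_{s,z+\sqrt{1-s}\,U}=\pi_{1,z}$. By \eqref{eq:entropy1}, \eqref{eq:mix} and the monotonicity of $w$,
\[
I_i(x)\ge\int e^{-\beta r}(wu')(y-r)\,\pi_{1,z}(dr)\ge w(x_i)\,\partial_iF(x).
\]
Summing over $i$ in \eqref{eq:entropy} completes the proof.
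\end{proof}

\section{Variance comparison for free energies}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
We have $\Var(Z_i(\theta)+Z_j(\theta))\le4$. By Lemma \ref{lem:cov}, the integrand in \eqref{eq:var} is at least $(1-\beta^2/2)E[p_ip_j]$. Together with \eqref{eq:mean}, this proves \eqref{eq:pairs} and the sign of its last factor.

For optimality, let $g$ be a standard Gaussian independent of $\bG$, and take $m=0$ and
\[
Y_1=Y_2=g,\qquad Y_k=\tfrac12g+\tfrac{\sqrt3}2\bG_k\quad(3\le k\le N).
\]
Obtain $\Sigma^X$ from $\Sigma^Y$ by lowering $\sigma_{1,2}$ from $1$ to $\rho$. The vector $e_1-e_2$ is an eigenvector of $\Sigma^X$ with eigenvalue $1-\rho$, and $\Sigma^Y$ is positive definite on its orthogonal complement. So $\Sigma^X$ is a correlation matrix for $\rho$ close to $1$. By \eqref{eq:var} and \eqref{eq:mean},
\begin{equation}\label{eq:ratio}
\lim_{\rho\uparrow1}\frac{\Var(Q_\beta(Y))-\Var(Q_\beta(X))}{EQ_\beta(X)-EQ_\beta(Y)}=\frac2\beta\left(1-\frac{\Cov\big(\log(S_N/N),N^2p_1p_2\big)}{E[N^2p_1p_2]}\right),
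\end{equation}
where the right side is evaluated at $Y$.

As $N\to\infty$, almost surely $S_N/N\to Ce^{\beta g/2}$ and $N^2p_1p_2\to C^{-2}e^{\beta g}$, with $C=e^{3\beta^2/8}$. By Jensen's inequality, each positive or negative moment of $S_N/N$ is bounded in $N$, so the expectations converge too. The last fraction in \eqref{eq:ratio} thus tends to $\Cov(\beta g/2,e^{\beta g})/Ee^{\beta g}=\beta^2/2$. Hence \eqref{eq:ratio} tends to $2/\beta-\beta$, which is negative exactly when $\beta>\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rem}]
Let $\xi$ be an independent standard Gumbel variable, $P(\xi\le t)=\exp(-e^{-t})$, and put
\[
T=Q_\beta(Y+m)+\xi/\beta,\qquad T_0=Q_\beta(\bG)+\xi/\beta.
\]
It suffices to compare $\Var(T)$ and $\Var(T_0)$. Let $x_i=t-m_i$. Since $Y$ and $-Y$ have the same law,
\begin{equation}\label{eq:laplace}
P(T\le t)=E\exp\big(-e^{-\beta t}S_N(Y+m)\big)=F(x),\qquad P(T_0\le t)=u(t)^N.
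\end{equation}
Define $\psi$ by $u(\psi(t))^N=F(x)$. Then $\psi(T)$ has the law of $T_0$, and
\[
Nh(\psi(t))\,\psi'(t)=\sum_i\frac{\partial_iF(x)}{F(x)}.
\]

We show that $\psi'\le1$. Since $h$ tends to $0$ at $+\infty$, the first part of \eqref{eq:key} gives $y_i\ge x_i$ with $h(y_i)=\partial_iF(x)/F(x)$. By the second part,
\[
\sum_i\Lambda(y_i)=\sum_iw(y_i)h(y_i)\le\sum_iw(x_i)h(y_i)\le N\Lambda(\psi(t)).
\]
The derivative of $h\circ\Lambda^{-1}$ at $\Lambda(y)$ is $-(\log h)'(y)$. By Lemma \ref{lem:one}, $h\circ\Lambda^{-1}$ is therefore nondecreasing and concave. Jensen's inequality yields $\sum_ih(y_i)\le Nh(\psi(t))$, so $0<\psi'\le1$. With an independent copy $T'$ of $T$,
\[
\Var(T_0)=\tfrac12E(\psi(T)-\psi(T'))^2\le\tfrac12E(T-T')^2=\Var(T).
\]

Suppose that equality holds. Since $T$ has a positive density, $\psi$ is a translation. After adding a constant to all the $m_i$, we may assume that $\psi(t)=t$. By \eqref{eq:laplace}, $S_N(Y+m)$ and $S_N(\bG)$ then have the same Laplace transform. Put $b_i=e^{\beta m_i}$. Equating means and variances, we get
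\[
\sum_ib_i=N,\qquad\sum_{i,j}b_ib_j\big(e^{\beta^2\sigma^Y_{i,j}}-1\big)=N\big(e^{\beta^2}-1\big).
\]
All terms are nonnegative and $\sum_ib_i^2\ge N$. Thus every $b_i$ equals $1$ and $\Sigma^Y=id_N$. The converse is clear.
\end{proof}

\section{Variance comparison for maxima}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. In this section,
\[
h=\varphi/\Phi,\qquad\Lambda=-\log\Phi,\qquad w=\Lambda/h.
\]
These are the pointwise limits, as $\beta\to\infty$, of the functions with the same names in Section 2. Hence $h$ is nonincreasing, convex and log-concave, and $w$ is nonincreasing. Also $(\log h)'(t)=-t-h(t)$.

Let $Z\sim Normal(0_N,\Sigma)$ have unit variances and nonnegative correlations, and put $\mu=EM_N(Z)$. If $\sigma_{i,j}<1$, define
\[
q_{i,j}(t)=\frac{e^{-t^2/(1+\sigma_{i,j})}}{2\pi\sqrt{1-\sigma_{i,j}^2}}\,P\big(Z_k\le t\text{ for all }k\ne i,j\,\big|\,Z_i=Z_j=t\big).
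\]
Let $\tau_{i,j}$ be the mean of the probability density proportional to $q_{i,j}$. For positive definite $\Sigma$, Plackett's identity \cite{Plackett} states that $\partial P(M_N(Z)\le t)/\partial\sigma_{i,j}=q_{i,j}(t)$. Integrating it against $1$ and $2t$ gives
\begin{equation}\label{eq:plackett}
\frac{\partial}{\partial\sigma_{i,j}}\Var(M_N(Z))=2\int(\mu-t)\,q_{i,j}(t)\,dt=2(\mu-\tau_{i,j})\int q_{i,j}(t)\,dt.
\end{equation}
So we must show that a tie at the top occurs, on average, below the expected maximum.

\begin{proposition}\label{prop:tie}
Let $Z$ be as above, with $N\ge3$ and $\sigma_{1,2}<1$. If
\[
\sigma_{1,k}+\sigma_{2,k}\le\frac{1-\sigma_{1,2}}{\mu^2+10}\qquad\text{for all }k\ge3,
\]
then $\int q_{1,2}>0$ and $\tau_{1,2}<\mu$.
\end{proposition}

Following \cite{Huang}, we pass to the sum and the difference of the two coordinates. The next lemma, proved later in this section, plays the part of \cite[Lemma 3.1]{Huang}. It allows dependence and gives a quantitative gain.

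\begin{lemma}\label{lem:R}
Let $R$ be the maximum of finitely many centered jointly Gaussian variables with variances at least $1$ and nonnegative covariances. Let $F_R$ be its distribution function.
\begin{enumerate}
\item[(i)] $\log F_R(t)/\log\Phi(t)$ is nondecreasing in $t$.
\item[(ii)] Let $1\le\alpha\le2$, and let $\mu_*$ be the mean of the law with distribution function $\Phi^\alpha F_R$. Then $\mu_*>0$, and the density proportional to $\varphi^\alpha F_R$ has mean at most
\[
\mu_*\Big(1-\frac{\alpha-1}{\mu_*^2+5.2}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:tie}]
Put
\[
v=\frac{1+\sigma_{1,2}}2,\qquad\alpha=\frac1v,\qquad a=\alpha-1=\frac{1-\sigma_{1,2}}{1+\sigma_{1,2}}\in(0,1],\qquad\delta=\frac1{\mu^2+10}\le\frac1{10}.
\]
The variables $W=(Z_1+Z_2)/2$ and $D=(Z_1-Z_2)/2$ are independent, with variances $v$ and $1-v=av$. For $k\ge3$ write $Z_k=c_kW+d_kD+U_k$, where $U$ is independent of $(W,D)$. By hypothesis,
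\[
0\le c_k=\frac{\sigma_{1,k}+\sigma_{2,k}}{1+\sigma_{1,2}}\le a\delta,\qquad|d_k|=\frac{|\sigma_{1,k}-\sigma_{2,k}|}{1-\sigma_{1,2}}\le\delta.
\]
Hence $\Cov(U_k,U_l)\ge\sigma_{k,l}-va^2\delta^2-av\delta^2=\sigma_{k,l}-a\delta^2$. Let $U_k'=U_k/(1-c_k)$ and $M'=\max_{k\ge3}U_k'$. Then
\begin{equation}\label{eq:kappa}
\Cov(U_k',U_l')\ge\sigma_{k,l}-\kappa,\qquad\kappa:=\frac{a\delta^2}{(1-a\delta)^2}<v.
\end{equation}
Moreover, $q_{1,2}(t)$ is a positive multiple of $e^{-t^2/(2v)}P(M'\le t)$. So $\int q_{1,2}>0$ and $\tau_{1,2}=E[W\mid W\ge M']$.

The $U_k'$ may be negatively correlated, and we correct this by transferring a small part of $W$ to them. Write $W=W'-g$, where $W'$ and $g$ are centered Gaussians with variances $v-\kappa$ and $\kappa$, and $W',g,D,U$ are independent. Put
\[
r=(1-\alpha\kappa)^{-1/2}\ge1,\qquad R=r(M'+g).
\]
By \eqref{eq:kappa}, Lemma \ref{lem:R} applies to $R$. The variable $rW'$ has variance $v$ and is independent of $R$. Since $E[W'\mid W,U]=W/r^2$, we obtain
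\begin{equation}\label{eq:tau}
\tau_{1,2}=r\,E[rW'\mid rW'\ge R]\le r\mu_*\Big(1-\frac a{\mu_*^2+5.2}\Big).
\end{equation}

Next we bound $\mu_*$. The distribution function $F_2$ of $\max(Z_1,Z_2)=W+|D|$ satisfies $F_2(t)\le\Phi(\sqrt\alpha\,t)$. So the limit of $\log F_2/\log\Phi$ at $-\infty$ is at least $\alpha$, and Lemma \ref{lem:R}(i) gives $F_2\le\Phi^\alpha$ everywhere. As $rW'+|D|$ also has distribution function $F_2$ and is independent of $R$,
\[
\mu_*\le E\max(rW'+|D|,R)\le rE\max(W'+|D|,M'+g)=rE\max(|D|,M'-W).
\]
Since $U_k'-W=(U_k+c_kW-W)/(1-c_k)$,
\begin{align*}
(1-a\delta)\max(|D|,M'-W)&\le\max\Big(|D|,\max_{k\ge3}(U_k+c_kW-W)\Big)\\
&\le\frac12\sum_{\pm}\max\Big(|D|,\max_{k\ge3}(U_k+c_kW\pm d_kD-W)\Big).
\end{align*}
By the symmetry of $D$, both summands have the law of $M_N(Z)-W$. Therefore
\[
\mu_*\le\bar\mu:=\frac{r\mu}{1-a\delta},
\]
and in particular $\mu>0$.

It remains to compare constants. Using $a\le1$, $\alpha\le2$ and $\delta\le1/10$,
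\[
\delta\bar\mu^2=\frac{1-10\delta}{(1-a\delta)^2-\alpha a\delta^2}\le\frac{1-10\delta}{1-2.1\,\delta}\le1-7.9\,\delta.
\]
Thus $\delta(\bar\mu^2+5.2)<1-2\delta\le(1-\delta)/(1+\delta)$, and
\[
1-\frac a{\bar\mu^2+5.2}<1-a\delta\,\frac{1+\delta}{1-\delta}\le1-a\delta-\frac{\alpha a\delta^2}{1-a\delta}=\frac{1-a\delta}{r^2}.
\]
The right side of \eqref{eq:tau} increases with $\mu_*$. Hence $\tau_{1,2}<r\bar\mu\,(1-a\delta)/r^2=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Let $0\le\theta<1$ and $\Delta_{i,j}>0$. Then $\sigma_{i,j}(\theta)<1$, and $\Sigma(\theta)\le\Sigma^Y$ entrywise. By Slepian's inequality, $0\le EM_N(Z(\theta))\le EM_N(X)$. So \eqref{eq:row} implies the hypothesis of Proposition \ref{prop:tie} for $Z(\theta)$ and the pair $i,j$. Integrating \eqref{eq:plackett}, with $\mu$ and $q_{i,j}$ taken at $Z(\theta)$, gives
\[
\Var(M_N(Y))-\Var(M_N(X))=2\sum_{i<j,\ \Delta_{i,j}>0}\Delta_{i,j}\int_0^1\!\!\int(\mu-t)\,q_{i,j}(t)\,dt\,d\theta>0.
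\]
If $\Sigma(\theta)$ is singular, apply the identity to $(1-\eta)\Sigma(\theta)+\eta\,id_N$ and let $\eta\downarrow0$. For the pairs in the sum the coefficients $c_k$ are less than $1$, so $q_{i,j}(t)$ converges for every $t\ne0$. It is bounded by $((1-\theta)\Delta_{i,j})^{-1/2}e^{-t^2/2}$, and dominated convergence applies.
\end{proof}

We prove Lemma \ref{lem:R} by comparison with independent samples of real size. For real $n\ge2$, let $\mu_n$ and $V_n$ be the mean and the variance of the law with distribution function $\Phi^n$. Then $\mu_n$ increases continuously from $\mu_2=1/\sqrt\pi$ to $\infty$. For $b\ge1$, let $\chi_n(b)$ be the mean of the density proportional to $h^b\Phi^n$. By Chebyshev's inequality, $\chi_n(b)$ is nondecreasing in $n$.

\begin{lemma}\label{lem:iid}
For $n\ge2$, the function $\chi_n$ is convex on $[1,n]$, and
\[
\chi_n(1)=\mu_n,\qquad\chi_n(2)=\mu_n-\frac{1-V_n}{\mu_n},\qquad\frac{1-V_n}{\mu_n^2}\ge\frac1{\mu_n^2+5.2}.
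\]
\end{lemma}

\begin{proof}
Let $T$ have density proportional to $h^b\Phi^n$. Its logarithmic derivative $-bt+(n-b)h(t)$ is convex for $b\le n$. The function $y=-\log h$ is nondecreasing and convex. So Lemma \ref{lem:stein} gives
\[
\chi_n''(b)=\Cov\big(T,(y(T)-Ey(T))^2\big)\ge0.
\]

From now on $b=1$, so that $T$ has distribution function $\Phi^n$. Integration by parts gives $(n-1)Eh(T)=\mu_n$ and $(n-1)E[Th(T)]=\mu_n^2+V_n-1$. The quotient of the second by the first is $\chi_n(2)$.

The variable $-\log(n\Lambda(T))$ is standard Gumbel and has variance $\pi^2/6$. The function $-\log(n\Lambda)$ has the positive nondecreasing derivative $1/w$. Since $w'=-1+(t+h)w\le0$, we have $1/w(t)\ge t$. By Lemma \ref{lem:stein} and the Cauchy--Schwarz inequality,
\[
V_n\mu_n\le\Cov\big(T,-\log(n\Lambda(T))\big)\le\sqrt{V_n\pi^2/6}.
\]
Thus $V_n\mu_n^2\le\pi^2/6$.

The $p$-quantile $t_n(p)$ of $\Phi^n$ increases with $n$, so $t_n'(p)=w(t_n(p))/(-p\log p)$ is nonincreasing in $n$. Since $2V_n=\iint(t_n(p)-t_n(p'))^2\,dp\,dp'$, it follows that $V_n\le V_2=1-1/\pi$. Finally,
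\[
\frac{\mu_n^2}{1-V_n}=\mu_n^2+\frac{V_n\mu_n^2}{1-V_n}\le\mu_n^2+\frac{\pi^3}6<\mu_n^2+5.2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:R}]
(i) Write $R=\max_ks_kY_k$, where $s_k\ge1$ and $Y$ is as in Proposition \ref{prop:key}.

Return for a moment to finite $\beta$ and the functions of Section 2. Given $x$ and $\lambda\ge1$, define $x(\lambda)$ by $u(x_k(\lambda))=u(x_k)^\lambda$, and let $L(\lambda)=-\log F(x(\lambda))$. Then $\lambda x_k'(\lambda)=-w(x_k(\lambda))$, so \eqref{eq:key} says that $\lambda L'(\lambda)\le L(\lambda)$. Hence $F(x(\lambda))\ge F(x)^\lambda$. As $\beta\to\infty$, the distribution functions $u$ and $F$ converge uniformly to the continuous distribution functions of $Y_1$ and $Y$. We conclude that
\begin{equation}\label{eq:power}
P(Y\le\tilde x)\ge P(Y\le x)^\lambda\qquad\text{if }\lambda\ge1\text{ and }\Phi(\tilde x_k)\ge\Phi(x_k)^\lambda\text{ for all }k.
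\end{equation}

We resume the notation of this section. We claim that $\Lambda(t/s)/\Lambda(t)$ is nondecreasing in $t$ for $s\ge1$. Since $\Lambda(t)=\int_t^\infty h$, it suffices to prove this for $h(t/s)/h(t)$. With $d(t)=t+h(t)$, we thus need $d(t)\ge d(t/s)/s$. For $t\ge0$, this holds because $d=-(\log h)'$ is nonnegative and nondecreasing. For $t<0$, the number $|t|d(t)$ is the mean of the density proportional to $e^{-z-z^2/(2t^2)}$ on $(0,\infty)$, which increases with $|t|$. This proves the claim.

For $t'<t$ put $\lambda=\Lambda(t')/\Lambda(t)$. The claim gives $\Phi(t'/s_k)\ge\Phi(t/s_k)^\lambda$. So $F_R(t')\ge F_R(t)^\lambda$ by \eqref{eq:power}. This shows that $F_R>0$ and proves (i).

(ii) We use a single-crossing argument of the kind in \cite{KN}. Let $H=\Phi^\alpha F_R$. By (i), $H(t)=\Phi(t)^{\nu(t)}$ with $\nu\ge1$ continuous and nondecreasing. Since $H(t)\le\Phi(t)\Phi(t/s_1)$, we have $\mu_*\ge\sqrt{(1+s_1^2)/(2\pi)}\ge\mu_2$. Choose $n\ge2$ with $\mu_n=\mu_*$, and put $\chi=\chi_n(\alpha)$ and $k(t)=(t-\chi)h(t)^\alpha$. Then
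\[
\int(H-\Phi^n)=0,\qquad\int k\,\Phi^n=0.
\]
We show that $\int kH\le0$.

Suppose first that $n_1:=\nu(\chi)\le n$. We have $H\ge\Phi^{n_1}$ to the left of $\chi$ and $H\le\Phi^{n_1}$ to the right. Since $\Phi^{n_1-n}$ is nonincreasing,
\[
\int kH\le\int k\,\Phi^{n_1}\le\Phi(\chi)^{n_1-n}\int k\,\Phi^n=0.
\]
Suppose next that $\nu(\chi)>n$. As $\int(H-\Phi^n)=0$, there is $t_0<\chi$ with $\nu(t_0)=n$. The function $k$ is increasing on $(-\infty,\chi]$ and nonnegative on $[\chi,\infty)$. So $k(t)-k(t_0)$ has the sign of $t-t_0$, whereas $(t-t_0)(H-\Phi^n)(t)\le0$. Hence
\[
\int kH=\int(k-k(t_0))(H-\Phi^n)\le0.
\]

Since $\varphi^\alpha F_R=h^\alpha H$, the mean in (ii) is at most $\chi_n(\alpha)$. By Lemma \ref{lem:iid},
\[
\chi_n(\alpha)\le\mu_n-(\alpha-1)\frac{1-V_n}{\mu_n}\le\mu_*\Big(1-\frac{\alpha-1}{\mu_*^2+5.2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:box}]
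For $\varepsilon=1/(4\log N+21)$ we have $2\varepsilon=(1-\varepsilon)/(2\log N+10)$. So the first assertion follows from Theorem \ref{thm:max}.

Now let $\varepsilon=c/\log N$ with $c>1/4$ and $N$ large. Take
\[
X_1=\bG_1,\qquad X_2=\bG_2,\qquad X_k=\varepsilon(\bG_1+\bG_2)+\sqrt{1-2\varepsilon^2}\,\bG_k\quad(k\ge3).
\]
Then $\Sigma^X$ is positive definite, with off-diagonal entries $0$, $\varepsilon$ and $2\varepsilon^2$. Put $\gamma=\sqrt{1-2\varepsilon^2}/(1-2\varepsilon)$ and $b=2\gamma^2\in[2,N]$. For $Z=X$, the function $q_{1,2}(t)$ is proportional to $e^{-t^2}\Phi(t/\gamma)^{N-2}$. By the convexity in Lemma \ref{lem:iid} and $\mu_N^2\sim2\log N$,
\[
\tau_{1,2}=\gamma\,\chi_{N-2+b}(b)\ge\gamma\,\chi_N(b)\ge\gamma\mu_N\Big(1-\frac{b-1}{\mu_N^2}\Big)=\mu_N\Big(1+\frac{2c-\frac12+o(1)}{\log N}\Big).
\]
By Slepian's inequality $EM_N(X)\le\mu_N$, so \eqref{eq:plackett} is negative for large $N$. Raising $\sigma_{1,2}$ slightly above $0$ keeps all correlations in $[0,\varepsilon]$ and lowers the variance.
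\end{proof}

We finish with the example promised in Remark \ref{rmk:three}. Let $Z_1$ and $Z_3$ be independent and $Z_2=(Z_1+Z_3)/\sqrt2$. Given $Z_1=Z_2=t$, we have $Z_3=(\sqrt2-1)t$, which is at most $t$ exactly when $t\ge0$. Also, $\mu$ is half the expected range, so $\mu=\frac14\sum_{i<j}E|Z_i-Z_j|$. Thus
\[
\sqrt\pi\,\tau_{1,2}=\sqrt{1+2^{-1/2}}>1.3,\qquad\sqrt\pi\,\mu=\tfrac12+\sqrt{1-2^{-1/2}}<1.1.
\]
By continuity, \eqref{eq:plackett} is negative at the positive definite matrix $(1-\eta)\Sigma+\eta\,id_3$ for small $\eta>0$.

\section{Discussions}

Huang \cite{Huang} suggested applying variance comparison to directed polymers in a Gaussian environment, see \cite{Comets}. The energies of the $(2d)^n$ paths of length $n$ in $\mathbb Z^d$ have variance $n$, and their covariances are the overlaps of the paths, which are nonnegative. Apply Theorem \ref{thm:rem} to the energies divided by $\sqrt n$, with $\beta\sqrt n$ in place of $\beta$. For every $n$, $d$ and $\beta$, the variance of the logarithm of the partition function is then at least that of the random energy model with $(2d)^n$ independent energies of variance $n$. This remains true in any deterministic external potential, which changes only $m$.

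A second application concerns sums $\sum_ib_ie^{\beta Y_i}$ of lognormal variables with positive weights and common log-variance $\beta^2$. If $\beta^2\le2$, Theorem \ref{thm:pairs} shows that overestimating the correlations always gives an upper bound for the variance of the logarithm of the sum. If $\beta^2>2$, this can fail when there are many summands.

Condition \eqref{eq:row} is sufficient but not necessary, and we have not optimized the additive constants $10$ and $21$. Our comparison theorems for maxima require nonnegative correlations. We do not know whether the regular simplex, $\sigma_{i,j}=-1/(N-1)$, minimizes $\Var(M_N(Y))$ among all correlation matrices.

\end{document}
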